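# An iterated logarithm in the discretization error of state constrained convex control problems for the heat equation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines the worst-case discretization error for the convex control problems

$$(P)\qquad \mathrm{Min}\ J(u)=\int_0^T\{\Theta(t,y)+\psi(u)\}\,dt$$

subject to the heat equation

$$y'+Ay=Bu\quad\text{in }]0,T[,\qquad y(0)=y_0, \tag{1.1}$$

and to the constraints

$$u(t)\in K\quad\text{a.e. in }[0,T],\qquad y(t)\in C\quad\text{in }[0,T]. \tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded convex polytope, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $A=-\Delta$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, $|v|_V=|\nabla v|$, and $S_H(z,\rho)$ for a closed ball in $H$. The space $U$ is a separable Hilbert space, and $K\subset U$, $C\subset H$ are closed and convex. The function $\psi:U\to\mathbb R_+$ is continuous, and $\Theta:[0,T]\times H\to\mathbb R_+$ is measurable in $t$ and convex in $y$.

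For $M\ge1$, let $\mathcal P(M)$ be the class of such problems for which

$$\|B\|_{L(U,H)}\le M,\qquad |Ay_0|\le M,\qquad \psi-\tfrac1{2M}|\cdot|_U^2\ \text{ is convex}, \tag{1.3}$$

$$|\Theta(t,y)-\Theta(t,z)|\le M\,(g_0(t)+|y|+|z|)\,|y-z|\quad\text{with }|g_0|_{L^2(0,T)}\le1, \tag{1.4}$$

and which have an admissible (Slater) pair $[\tilde y,\tilde u]$ with

$$S_H(\tilde y(t),1/M)\subset C\ \text{ in }[0,T],\qquad J(\tilde u)+|\tilde u|_{L^2(0,T;U)}\le M. \tag{1.5}$$

Each of these problems has a unique optimal pair $[\bar y,\bar u]$.

Tiba and Tröltzsch [16] discretize (P), in a more general abstract setting, by the implicit Euler and Galerkin methods, after enlarging $C$ by a small ball. Their error bound contains a term which depends on the distance between continuous and discrete multipliers, and no order is given for it. Meidner, Rannacher and Vexler [12] obtained the order $\tau^{1/2}+h$, up to logarithmic factors, when $B=I$, $K$ is a box and $C$ is a half-space. Here $\tau$ is the time step and $h$ the mesh size. For semilinear equations see Ludovici, Neitzel and Wollner [10]. For the Stokes system, Leykekhman, Vexler and Wagner [9] proved the bound $c\log(T/\tau)(\tau^{1/2}+h)$. An example on the sharpness of the order in the elliptic case is given by Vierling [17].

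We find the exact size of the error, including the logarithmic correction. Take linear elements on any quasi-uniform family of simplicial meshes, take controls which are piecewise constant in time with values in $K$, and impose the state constraint in the form $y^k\in C+S_H(0,s)$, $s\ge0$. For $M$ large enough and $h,\tau,s$ small, we prove

$$\sup_{\mathcal P(M)}|\bar u-\bar u_{h,\tau}|_{L^2(0,T;U)}\ \asymp\ \tau^{1/2}+s^{1/2}+h\sqrt{\log\log(1/h)}, \tag{1.6}$$

with no coupling between the three parameters (Theorem 4.5). Thus the logarithms can be reduced to an iterated one for the whole class. That factor cannot be removed, whatever the enlargement $s$.

The extremal problems in (1.6) depend on the parameters. However, for each $\theta<1/2$ there is also one fixed problem whose error is at least $ch(\log\log(1/h))^\theta$ for all small $h,\tau$ and $s\le h^2$ (Theorem 5.1). Its operator $B$ is nonlocal. For $B=I$, $\psi=\frac a2|\cdot|^2$ and constant control bounds, we show that no logarithmic factor is needed (Theorem 3.5 b). On simplicial meshes this covers the problem of [12]. Boundary control and nonconvex costs are not treated.

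The upper bound rests on the fact that both the optimal control and the finite element error of the heat semigroup have suitably bounded quadratic variation. For the latter we combine a pointwise estimate of Diening, Rolfes and Salgado [5] with a paraproduct estimate in the spirit of Coifman and Meyer [2]. The two variations are then paired by Young's argument [18], and the passage from state errors to control errors follows Falk [7] and Meyer [13]. The lower bound uses the logarithmic growth of the triangular part of Hilbert's matrix (Kwapień and Pełczyński [8]). Coupling such a matrix with a lacunary spectrum is a device of McIntosh [11]. Square-root sensitivity in the presence of degenerate constraints is familiar from parametric optimization [1].

Section 2 reduces the control error to an error in the state equation. Sections 3 and 4 prove the upper and the lower estimate, and Section 5 gives the fixed example.

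## 2 Discretization

Let $V_h\subset V$ be the space of continuous piecewise linear functions on a conforming simplicial mesh of size $h$ from a quasi-uniform family. Let $P_h$ and $R_h$ be the $H$-orthogonal and the Ritz projection onto $V_h$, and let $A_h$ be the discrete operator, so that $A_hR_h=P_hA$. Constants $c>0$ depend only on $\Omega$, $T$, $M$ and the mesh family. We use the standard estimates [15]

$$|v-R_hv|+h|v-R_hv|_V\le ch^2|Av|,\quad |P_hv|_V\le c|v|_V,\quad |v_h|_V\le ch^{-1}|v_h|\ \ (v_h\in V_h), \tag{2.1}$$

$$\|e^{-tA}-e^{-tA_h}P_h\|_{L(H)}\le c\min(1,h^2/t). \tag{2.2}$$

We write $\ell(h)=\log\log(1/h)$. The norms of $L^2(0,T;H)$ and $L^2(0,T;U)$ are denoted by $\|\cdot\|$, and that of $L^\infty(0,T;H)$ by $\|\cdot\|_\infty$.

Let $\tau=T/m$, $t_k=k\tau$ and $C_s=C+S_H(0,s)$. Let $R_h^U$ be an orthogonal projection in $U$ with

$$R_h^UK\subset K,\qquad\psi(R_h^Uu)\le\psi(u),\qquad |B(u-R_h^Uu)|_{V^*}\le Mh|u|_U. \tag{2.3}$$

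Except in Proposition 2.2 and Theorem 3.5 b), we take $R_h^U=I$. For step functions $y,u$ with values $y^k\in V_h$, $u^k\in U$ on $]t_{k-1},t_k]$, the discrete problem is

$$(P_{h,\tau})\qquad \mathrm{Min}\ J_{h,\tau}(u)=\int_0^T\{\Theta(t,y)+\psi(u)\}\,dt,$$

$$\frac{y^k-y^{k-1}}\tau+A_hy^k=P_hBu^k,\qquad y^0=P_hy_0, \tag{2.4}$$

$$u^k\in R_h^UK,\qquad y^k\in C_s,\qquad k=\overline{1,m}. \tag{2.5}$$

Its solution is denoted by $[\bar y_{h,\tau},\bar u_{h,\tau}]$, and we put $\mathrm{err}=\|\bar u-\bar u_{h,\tau}\|$.

**Remark** In [16] the discrete state lies in the image of $C_s$ under a restriction operator, whereas (2.5) uses the section $C_s\cap V_h$. The change is needed. If $C$ is a half-space whose normal is not in $V_h$, then $P_hC=V_h$ and the constraint disappears.

Let $Lf$ solve $y'+Ay=f$, and let $L_hf$ solve $y'+A_hy=P_hf$, both with $y(0)=0$. Let $L_{h,\tau}f$ be the piecewise linear interpolant in time of the solution of (2.4), with $y^0=0$ and with $Bu^k$ replaced by the mean of $f$ over $]t_{k-1},t_k]$.

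**Proposition 2.1** *For $f\in L^2(0,T;H)$,*

$$\|L_{h,\tau}f\|_\infty\le c|f|_{L^2(0,T;V^*)},\qquad \|(L-L_{h,\tau})f\|_\infty\le c(\tau^{1/2}+h)\|f\|. \tag{2.6}$$

**Proof** The first bound follows by testing with $y^k$. By (2.2), $\|(L-L_h)f\|_\infty\le ch\|f\|$. At the nodes,

$$(L_h-L_{h,\tau})f(t_n)=\int_0^{t_n}\chi(r,A_h)P_hf(t_n-r)\,dr,\qquad \chi(r,\lambda)=e^{-r\lambda}-(1+\tau\lambda)^{-\lceil r/\tau\rceil}. \tag{2.7}$$

Clearly $|\chi|\le1$. With $\omega(x)=\min(x,1/x)$, we claim that for $r\ge2\tau$ and integers $i\ge2$,

$$|\chi(r,\lambda)|\le c\,\frac\tau r\,\omega(r\lambda),\qquad \Big|\int_{i\tau}^\infty\chi(r,\lambda)\,dr\Big|=\frac{|\chi(i\tau,\lambda)|}\lambda\le c\tau\,\omega(i\tau\lambda). \tag{2.8}$$

Put $i=\lceil r/\tau\rceil$. If $\tau\lambda\ge1$, both terms of $\chi$ are at most $c/(i^2\tau\lambda)$. If $\tau\lambda\le1$, the inequalities $x/2\le x-x^2/2\le\log(1+x)\le x$ on $[0,1]$ give
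$$|\chi(i\tau,\lambda)|\le i\tau^2\lambda^2e^{-i\tau\lambda/2},\qquad |\chi(r,\lambda)-\chi(i\tau,\lambda)|\le\tau\lambda e^{-r\lambda}.$$
In both cases (2.8) follows. Hence (2.7) is bounded by $c\tau^{1/2}\|f\|$.

It remains to compare $z=L_hf$ with its linear interpolant $I_\tau z$. For $0\le\theta\le1$ and $x\ge0$ we have $|e^{-\theta x}-(1-\theta)-\theta e^{-x}|\le\min(1,x^2)$. So, on $[t_n,t_{n+1}]$,
$$|z-I_\tau z|\le2\int_{t_n}^{t_{n+1}}|f|\,dt+\int_0^{t_n}\min(1,\tau^2/r^2)\,|f(t_n-r)|\,dr.$$
This gives

$$\|z-I_\tau z\|_\infty\le c\min(\tau^{1/2}\|f\|,\ \tau\|f\|_\infty), \tag{2.9}$$

which completes the proof. □

**Proposition 2.2** *Let (P) belong to $\mathcal P(M)$ and let $h,\tau$ be small. Then $(P_{h,\tau})$ has a unique solution, $\|\bar u\|+\|\bar u_{h,\tau}\|\le c$, and*

$$\mathrm{err}^2\le c(\tau+h^2+s+\rho),\qquad \rho=\|(L-L_{h,\tau})(B\bar u-Ay_0)\|_\infty+|B(\bar u-R_h^U\bar u)|_{L^2(0,T;V^*)}. \tag{2.10}$$

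**Proof** Let $y(u)$ solve (1.1), and let $\hat y(u)$ be the linear interpolant of the solution of (2.4) for the time averages of $u$. Then $y(u)=y_0+L(Bu-Ay_0)$, while $\hat y(u)$ differs from $R_hy_0+L_{h,\tau}(Bu-Ay_0)$ by at most $|P_hy_0-R_hy_0|\le ch^2$. Testing (2.4) with $y^k-y^{k-1}$ shows that, for $\|u\|\le c$, the discrete step function differs from $\hat y(u)$ by at most $c\tau$ in $L^2(0,T;H)$.

Let $\pi$ be time averaging followed by $R_h^U$. It preserves the control constraint and does not increase $\int\psi$. By (2.3) and (2.6),
$$\|\hat y(\pi\tilde u)-\tilde y\|_\infty\le c(\tau^{1/2}+h)\le1/(2M).$$
Thus $\pi\tilde u$ is a discrete Slater control with bounded cost, and $\bar u_{h,\tau}$ exists and is unique. For admissible $u$,

$$J(u)\ge J(\bar u)+\tfrac1{2M}\|u-\bar u\|^2, \tag{2.11}$$

and the same holds for $(P_{h,\tau})$. Applied to $\tilde u$ and $\pi\tilde u$, this bounds both optimal controls.

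Put $\gamma=\tau+h^2+s+\rho+(\tau^{1/2}+h)\,\mathrm{err}$. By (2.6),
$$\|\hat y(\pi\bar u)-\bar y\|_\infty+\|\hat y(\bar u_{h,\tau})-y(\bar u_{h,\tau})\|_\infty\le c\gamma.$$
So $\hat y(\pi\bar u)$ and $y(\bar u_{h,\tau})$ stay within $c\gamma$ of $C$. If $\mathrm{dist}(z,C)\le\delta$ and $S_H(\tilde z,r)\subset C$, then $(1-\lambda)z+\lambda\tilde z\in C$ for $\lambda=\delta/(\delta+r)$. Hence there is $\lambda\le\min(1,c\gamma)$ such that
$$v=(1-\lambda)\pi\bar u+\lambda\pi\tilde u,\qquad w=(1-\lambda)\bar u_{h,\tau}+\lambda\tilde u$$
are admissible for $(P_{h,\tau})$ and (P), respectively. Convexity and (1.4) give, with changing constants,
$$J(w)\le J_{h,\tau}(\bar u_{h,\tau})+c\gamma\le J_{h,\tau}(v)+c\gamma\le J_{h,\tau}(\pi\bar u)+c\gamma\le J(\bar u)+c\gamma.$$
By (2.11) and $\|w-\bar u_{h,\tau}\|^2\le c\lambda$, we get $\mathrm{err}^2\le c\gamma$. The last term of $\gamma$ can be absorbed into the left-hand side. □

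## 3 Error estimates - Upper bound

For a function $f$ on an interval, with values in a Hilbert space, put
$$[f]=\sup_{r_0<\dots<r_n}\Big(\sum_i|f(r_i)-f(r_{i-1})|^2\Big)^{1/2},\qquad\|f\|_{var}=\sup|f|+[f].$$
Let $W=L^2(0,T;V)\cap W^{1,2}(0,T;V^*)$. The following elementary estimates will be used repeatedly. The first holds on any interval.

$$[w]^2\le12\,|w|_{L^2(V)}|w'|_{L^2(V^*)},\qquad\|w\|_{var}\le c|w|_W. \tag{3.1}$$

To see this, take a subinterval $I$, put $a_I=|w|_{L^2(I;V)}|w'|_{L^2(I;V^*)}$, and let $z$ be $w$ minus its mean over $I$. Since $|z|_{L^2(I;V^*)}\le|I|\,|w'|_{L^2(I;V^*)}$, the mean of $|z|^2$ over $I$ is at most $a_I$. Therefore $\max_I|z|^2\le3a_I$. Summing over a partition and using the Cauchy–Schwarz inequality gives the first estimate, and the second follows from $W\subset C([0,T];H)$.

Let $\Phi(q)$ be the minimizer of $\psi-(q,\cdot)_U$ on $K$. By (1.3), $\Phi$ is Lipschitz with constant $M$.

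**Proposition 3.1** *For (P) in $\mathcal P(M)$ we have $\bar u=\Phi(B^*\bar p)$, where $\|\bar p\|_{var}+|\bar p|_{L^2(0,T;V)}\le c$. In particular, $\|\bar u\|_{var}\le c$.*

**Proof** Let $G$ be $\int\Theta$ plus the indicator function of the state constraint on $C([0,T];H)$. Let $\Psi$ be $\int\psi$ plus that of the control constraint on $L^2(0,T;U)$. By (1.4) and (1.5), $G\le c$ on the ball of radius $1/M$ around $\tilde y$.

The Fenchel–Rockafellar theorem [6] gives an $H$-valued measure $\mu\in\partial G(\bar y)$ with $-B^*L^*\mu\in\partial\Psi(\bar u)$. Adding the subgradient inequalities at $\tilde y+z$ and $\tilde u$, we get
$$\langle\mu,z\rangle\le G(\tilde y+z)+\Psi(\tilde u)\le c\quad\text{for }\|z\|_\infty\le1/M.$$
So $\mu$ has total variation at most $c$. Write $d\mu=\xi\,d|\mu|$ with $|\xi|=1$. Then $\bar u=\Phi(B^*\bar p)$, where
$$\bar p(t)=-L^*\mu(t)=-\int_{[0,T]}1_{\{t\le r\}}\,e^{-(r-t)A}\xi(r)\,d|\mu|(r).$$
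For fixed $r$, the integrand is bounded in $L^2(0,T;V)$. It is also bounded in $\|\cdot\|_{var}$, by (3.1) on $[0,r]$ and because it has only one jump. Minkowski's inequality finishes the proof. □

The Ritz error is described by the selfadjoint operator $E=(I-R_h)A^{-1}=A^{-1}-A_h^{-1}P_h$. Its norm is $O(h^2)$ in $H$, but only $O(h)$ in $V$. The next result shows that one half of it has norm $O(h^2)$ in both spaces.

**Proposition 3.2** *There is an operator $X$ with $E=X+X^*$ and $\|X\|_{L(H)}+\|X\|_{L(V)}\le ch^2$.*

**Proof** Let $\Pi_0$ and $\Pi_j$, $j\ge1$, be the spectral projections of $A$ for $]0,4[$ and $[4^j,4^{j+1}[$. On finite sums of eigenfunctions, define
$$X=\sum_{j<k}\Pi_jE\Pi_k+\frac12\sum_k\Pi_kE\Pi_k.$$
The bound in $V$ follows from $2^j|\Pi_jXf|\le ch^2\sum_{k\ge j}2^{j-k}\,2^k|\Pi_kf|$. The diagonal part has norm at most $ch^2$ in $H$. With $v_j=A^{-1}\Pi_jf$ and $w_k=A^{-1}\Pi_kg$, it remains to prove

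$$\Big|\sum_{j<k}\int_\Omega\nabla(v_j-R_hv_j)\cdot\nabla(w_k-R_hw_k)\,dx\Big|\le ch^2|f||g|. \tag{3.2}$$

a) *Localization.* By [5, Section 4.3 and Proposition 4.4], there is $\gamma>0$ such that, for $v\in V$ and $x$ inside an element,
$$|\nabla R_hv(x)|\le c\int_\Omega\frac{h^\gamma}{(h+|x-z|)^{d+\gamma}}\,|\nabla v(z)|\,dz.$$
For $d=1$ this is immediate, since $(R_hv)'$ is the elementwise mean of $v'$.

Now let $v$ be a finite sum of eigenfunctions, extend $D^2v$ by zero, and let $I_h$ be the Scott–Zhang interpolant [14]. Its local $W^{1,1}$ stability and Sobolev's integral representation on the convex set $\Omega\cap\{|x-z|\le2h\}$ give
$$|\nabla(v-I_hv)(x)|\le c\int_{|x-z|\le2h}|x-z|^{1-d}|D^2v(z)|\,dz.$$
Since $v-R_hv=(I-R_h)(v-I_hv)$, there is a kernel $\kappa\ge0$, independent of $v$, with $|\kappa|_{L^1(\mathbb R^d)}\le c$ and
$$|\nabla(v-R_hv)(x)|\le h\,(\kappa*|D^2v|)(x).$$

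Fix $x$. By the Hahn–Banach theorem in $L^1(\kappa\,dz)$, each component of $\nabla(v-R_hv)(x)$ has the form $h\int\kappa(z)\,b(z):D^2v(x-z)\,dz$, where $|b|\le1$ and $b$ does not depend on $v$. We insert this into the sum in (3.2), bound the factors $b$ outside the sum by 1, and integrate in $x$. Then (3.2) reduces to

$$\Big|\sum_{j<k}F_jG_k\Big|_{L^1(\mathbb R^d)}\le c|f||g|, \tag{3.3}$$

where $F_j=\partial^\alpha v_j(\cdot-z)$, $G_k=\partial^\beta w_k(\cdot-z')$, $|\alpha|=|\beta|=2$, and $c$ must not depend on $z,z'$.

b) *Frequency bounds.* On a convex polytope there is $\nu\in\,]0,1/2[$ with $|v|_{H^{2+\nu}(\Omega)}\le c|Av|_{H^\nu(\Omega)}$, see [3]. For such $\nu$ we have $[H,V]_\nu=H^\nu(\Omega)$, and extension by zero is bounded into $H^\nu(\mathbb R^d)$. It follows that

$$|F_j|_{H^{\pm\nu}(\mathbb R^d)}\le c\,2^{\pm\nu j}|\Pi_jf|. \tag{3.4}$$

The upper sign comes from the regularity estimate. For the lower sign, note that $(\partial^\alpha v_j,\varphi)$ is bounded by $c|\Pi_jf||\varphi|$ and, after integration by parts, by $c2^{-j}|\Pi_jf||\varphi|_V$, and interpolate. Translations do not change the norms in (3.4).

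Let $\mathbb E_n$, $n\ge0$, be the averaging over dyadic cubes of side $2^{-n}$. Put $\mathbb E_n=0$ for $n<0$, and $D_n=\mathbb E_n-\mathbb E_{n-1}$. The $D_n$ are mutually orthogonal projections in $L^2(\mathbb R^d)$. The approximation and inverse inequalities for step functions give $|D_nF|_{L^2}\le c2^{\mp\nu n}|F|_{H^{\pm\nu}}$. Hence
$$|D_nF_j|_{L^2}\le c2^{-\nu|n-j|}|\Pi_jf|,\qquad |D_nG_k|_{L^2}\le c2^{-\nu|n-k|}|\Pi_kg|.$$

c) *Paraproduct.* For $F,G\in L^2(\mathbb R^d)$,

$$\Big|\sum_{n<n'}D_nF\,D_{n'}G\Big|_{L^1}\le c|F|_{L^2}|G|_{L^2}. \tag{3.5}$$

Indeed, on each unit cube the sum is the martingale $\sum_n\mathbb E_{n-1}F\,D_nG$. By Davis's inequality [4], its $L^1$ norm is bounded by a constant times that of its square function. The square function is at most $\sup_n|\mathbb E_nF|\,(\sum_n|D_nG|^2)^{1/2}$, and Doob's inequality gives (3.5).

For integers $a,b$, put $F^a=\sum_jD_{j+a}F_j$ and $G^b=\sum_kD_{k+b}G_k$. By b), $|F^a|_{L^2}\le c2^{-\nu|a|}|f|$ and $|G^b|_{L^2}\le c2^{-\nu|b|}|g|$. Moreover,
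$$\sum_{j<k}F_jG_k=\sum_{a,b}\ \sum_{n-a<n'-b}D_nF^a\,D_{n'}G^b.$$
The inner sum differs from that in (3.5) by $|a-b|$ diagonals, each of $L^1$ norm at most $|F^a|_{L^2}|G^b|_{L^2}$. Since $\sum_{a,b}(1+|a-b|)2^{-\nu(|a|+|b|)}<\infty$, (3.3) follows. □

**Proposition 3.3** *Let $q\in W$ and $v=A^{-1}q$, and let $v_h'+A_hv_h=P_h(v'+q)$, $v_h(0)=R_hv(0)$. Then $\|v-v_h\|_{var}\le ch^2|q|_W$.*

**Proof** By density we may take $q\in C^1([0,T];V)$. The function $z=R_hv-v_h$ satisfies $z'+A_hz=-P_hEq'$ and $z(0)=0$. Therefore $w=z+P_hXq$ satisfies
$$w'+A_hw=-P_hX^*q'+A_hP_hXq,\qquad w(0)=P_hXq(0).$$
By Proposition 3.2 and (2.1), the right-hand side has $V^*$ norm at most $ch^2(|q'|_{V^*}+|q|_V)$, and $|w(0)|\le ch^2|q|_W$. The energy estimate, together with $|A_hw|_{V^*}\le c|w|_V$, gives $|w|_W\le ch^2|q|_W$. Finally, $v-v_h=(E-P_hX)q+w$, and we apply (3.1) to $q$ and $w$. □

**Proposition 3.4** *For small $h$,*

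$$\|(L-L_{h,\tau})f\|_\infty\le c\,(\tau+h^2\ell(h))\,\|f\|_{var}. \tag{3.6}$$

*If $f=f_0+f_1$, with $f_0\in H$ constant in time and $f_1\in L^2(0,T;V)$, then*

$$\|(L-L_{h,\tau})f\|_\infty\le c\tau\|f\|_{var}+ch^2\big(|f_0|+|f_1|_{L^2(0,T;V)}\big). \tag{3.7}$$

**Proof** a) *Time error.* By (2.9), it suffices to consider a node $t_n$. Put $F(r)=P_hf(t_n-r)$ for $r\le t_n$, and $F(r)=0$ for $r>t_n$. Let $r_j=2^j\tau$, $\delta_1=F(r_1)$, and $\delta_j=F(r_j)-F(r_{j-1})$ for $j\ge2$. Writing $\chi$ for $\chi(r,A_h)$ and summing by parts, we express (2.7) as
$$\int_0^{r_1}\chi F\,dr+\sum_{j\ge1}\int_{r_j}^{r_{j+1}}\chi\,(F(r)-F(r_j))\,dr+\sum_{j\ge1}\Big(\int_{r_j}^\infty\chi\,dr\Big)\delta_j.$$
The first term is at most $2\tau\sup|f|$. For a unit vector $\xi\in V_h$, (2.8) gives
$$\int_{r_j}^{r_{j+1}}|\chi\xi|\,dr+\Big|\int_{r_j}^\infty\chi\xi\,dr\Big|\le c\tau|\omega(r_jA_h)\xi|.$$
Also $\sum_j|\omega(r_jA_h)\xi|^2\le c$. We pair the two sums with $\xi$ and apply the Cauchy–Schwarz inequality, which gives $\|(L_h-L_{h,\tau})f\|_\infty\le c\tau\|f\|_{var}$.

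b) *Space error.* For a unit vector $\xi\in H$, put $g(r)=A^{-1}e^{-rA}\xi-A_h^{-1}e^{-rA_h}P_h\xi$. Fix $t$, and now let $F(r)=f(t-r)$. Then

$$((L-L_h)f(t),\xi)=-\int_0^t(F,g')\,dr. \tag{3.8}$$

Proposition 3.3 with $q=e^{-rA}\xi$ gives $\|g\|_{var}\le ch^2$. By (2.2), $\int_0^T|g'|\,dr\le ch^2N$, where $N=\lceil\log(1/h)\rceil$.

Divide $[0,t]$ by points $r_i$ into $N^2$ intervals, on each of which $\int|g'|\le ch^2/N$. The oscillations of $F$ on these intervals add up to at most $N[F]$. So the integral in (3.8) differs by at most $ch^2[F]$ from
$$\sum_i\big(F(r_{i-1}),\,g(r_i)-g(r_{i-1})\big).$$
Deleting an inner point $r_i$ changes this sum by $(F(r_i)-F(r_{i-1}),\,g(r_{i+1})-g(r_i))$. Among $n$ inner points there is one for which the change is at most $[F][g]/n$ in modulus. We delete points in this way until a single term, at most $[g]\sup|F|$, remains. Thus (3.8) is bounded by
$$ch^2\|f\|_{var}\Big(1+\sum_{n<N^2}\frac1n\Big)\le ch^2\ell(h)\|f\|_{var}.$$
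This proves (3.6).

For the constant $f_0$, (3.8) is at most $[g]\,|f_0|$. For $f_1$ we apply Proposition 3.3 to $q=ALf_1$, which satisfies $|q|_W\le c|f_1|_{L^2(0,T;V)}$. This proves (3.7). □

**Theorem 3.5** *Let (P) belong to $\mathcal P(M)$, let $h,\tau$ be small and let $s\ge0$.*

*a) For $R_h^U=I$,*
$$\|\bar u-\bar u_{h,\tau}\|\le c\,(\tau+s+h^2\ell(h))^{1/2}.$$

*b) Suppose that $U=H$, $B=I$, $\psi(u)=\frac a2|u|^2$ and $K=\{u_a\le u\le u_b\}$, with constants $-\infty\le u_a<u_b\le\infty$. Let $R_h^U$ be the identity or the elementwise mean. Then*
$$\|\bar u-\bar u_{h,\tau}\|\le c\,(\tau+s+h^2)^{1/2}.$$

**Proof** Part a) follows from (2.10), Proposition 3.1 and (3.6).

In case b), $\Phi(p)=\min(u_b,\max(u_a,p/a))$ acts pointwise, so $f_1=\bar u-\Phi(0)$ is bounded in $L^2(0,T;V)$. We use (3.7) with $f_0=\Phi(0)-Ay_0$. The elementwise mean satisfies (2.3), and Poincaré's inequality gives
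$$|\bar u-R_h^U\bar u|_{V^*}\le h|\bar u-R_h^U\bar u|\le h^2|\nabla\bar u|.$$
Hence $\rho\le c(\tau+h^2)$ in (2.10). □

## 4 Error estimates - Lower bound

Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. All our examples have
$$U=K=H,\quad y_0=0,\quad\Theta=0,\quad\psi(u)=\tfrac12|u-u_d|^2,\quad u_d=3e^{\lambda_1T}\phi_1.$$
The operator $B$ has norm at most 5, and both $B$ and $B^*$ fix $\phi_1$ and $\phi_2$. We choose $\mu=\phi_1+\sum_{i\ge3}\mu_i\phi_i$ with $|\mu|^2\le2$, such that $B^*\phi_i\in\{\phi_i,0\}$ whenever $\mu_i\neq0$. Put

$$\bar u(t)=u_d-B^*e^{-(T-t)A}\mu,\qquad\bar y=LB\bar u,\qquad b=(\bar y(T),\mu). \tag{4.1}$$

Then $(\bar y,\phi_2)=0$ and $\|B\bar u\|_\infty+\|\bar y'\|\le c_0$, where $c_0$ depends only on $\Omega$ and $T$. Solving the state equation mode by mode gives
$$\frac d{dt}(\bar y,\mu)=3e^{\lambda_1(T-t)}-\sum_{i:\,B^*\phi_i=\phi_i}(\mu,\phi_i)^2\,\frac{e^{-\lambda_i(T-t)}+e^{-\lambda_i(T+t)}}2\ge1.$$
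Therefore

$$b\ge T,\qquad(\bar y(t),\mu)\le b-(T-t). \tag{4.2}$$

We speak of a *model problem* if $C$ is contained in the half-space $\{(y,\mu)\le b\}$ and contains both $\bar y([0,T])$ and $S_H(0,T/4)$. Model problems belong to $\mathcal P(M_0)$ for some $M_0=M_0(\Omega,T)$, with $\tilde u=0$. The pair (4.1) is optimal, since for every admissible $[y,u]$,
$$\int_0^T(\bar u-u_d,u-\bar u)\,dt=b-(y(T),\mu)\ge0.$$

From now on $h,\tau,s$ are small, and constants are uniform over all model problems. We abbreviate $y^k=\bar y_{h,\tau}^k$, and call a node $k$ *active* if $y^k\in\partial C_s$. By (2.6), (3.6) and Proposition 3.1,

$$|y^k-\bar y(t_k)|\le c\,(\mathrm{err}+\tau+h^2\ell(h)). \tag{4.3}$$

The continuous multiplier $\mu$ has no component along $\phi_2$. We obtain lower bounds by forcing all discrete normals to have one.

**Proposition 4.1** *There are $c_1,c_2>0$ with the following property. Consider a model problem, and let $0<\varepsilon\le1$ and $\tau+h^2\le c_1\varepsilon$. Suppose that at each active node we have $t_k\ge T/2$, and $(n,\phi_2)\le-\varepsilon$ for every unit outer normal $n$ of $C_s$ at $y^k$. Then $\mathrm{err}\ge c_2\varepsilon$.*

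**Proof** Put $\zeta_i(t)=(1-e^{-\lambda_it})/\lambda_i$ and $\gamma=\zeta_2(T/2)/(2T)$, and take the constant control $w=\phi_2+\gamma\varepsilon\phi_1$. Then $Bw=w$ and $Lw=\zeta_2\phi_2+\gamma\varepsilon\zeta_1\phi_1$. If $c_1$ is small, (3.7) shows that all the normals in question satisfy
$$(n,L_{h,\tau}w(t_k))\le-\tfrac12\zeta_2(T/2)\,\varepsilon+c(\tau+h^2)<0.$$
By the separation theorem, the ray from $y^k$ in the direction $L_{h,\tau}w(t_k)$ meets the interior of $C_s$. So $\bar u_{h,\tau}+\lambda w$ is admissible for small $\lambda>0$, and therefore $\int_0^T(\bar u_{h,\tau}-u_d,w)\,dt\ge0$. On the other hand, (4.1) gives $\int_0^T(\bar u-u_d,w)\,dt=-\gamma\varepsilon\zeta_1(T)$. Subtracting, we get $\mathrm{err}\cdot\|w\|\ge\gamma\varepsilon\zeta_1(T)$. □

Let $Q_\sigma$ be the spectral projection of $A$ for $]0,\sigma^{-2}]$, and let $Q_\sigma^\perp=I-Q_\sigma$. The next proposition says that the curvature of the smooth part of a piecewise linear function always reappears at frequencies of order $1/h$.

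**Proposition 4.2** *There is $\vartheta\in\,]0,1[$ such that, for all $v_h\in V_h$,*
$$h^2|AQ_{h/\vartheta}v_h|\le c\,|Q_{h/\vartheta}^\perp v_h|,\qquad|Q_\sigma^\perp v_h|\le\tfrac12|Q_{h/\vartheta}^\perp v_h|\quad\text{for }\sigma\le\vartheta h.$$

**Proof** Put $v=Q_{h/\vartheta}v_h$, $f=Av$ and $z=v_h-v$. The constants below do not depend on $\vartheta$. In each element $\mathcal T$ take a scaled bump function $\varphi\in C_0^\infty(\mathcal T)$ with integral 1. Since $v_h$ is affine on $\mathcal T$, we have $\int f\varphi=\int z\Delta\varphi$. Poincaré's inequality then yields
$$|f|_{L^2(\mathcal T)}\le ch^{-2}|z|_{L^2(\mathcal T)}+ch|\nabla f|_{L^2(\mathcal T)}.$$
We sum the squares and use $h|f|_V\le\vartheta|f|$. For small $\vartheta$ this gives $h^2|f|\le c|z|$, the first assertion. Next, by (2.1),
$$|z|_V\le|v_h-R_hv|_V+|R_hv-v|_V\le ch^{-1}(|z|+h^2|f|)\le ch^{-1}|z|.$$
For $\sigma\le\vartheta h$ we conclude $|Q_\sigma^\perp v_h|=|Q_\sigma^\perp z|\le\sigma|z|_V\le c\vartheta|z|$, and we choose $\vartheta$ so that $c\vartheta\le1/2$. □

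We now construct optimal states with large curvature. By Weyl's law there is $\Lambda>\lambda_2$ such that each interval $[\Lambda2^k,\Lambda2^{k+1}[$, $k\ge1$, contains the eigenvalues $\lambda_k',\lambda_k''$ of two different basis functions $\phi_k',\phi_k''$. Let $x_1\ge x_2\ge\dots\ge0$ with $\sum x_k^2\le1$, and put

$$Bu=u+\sum_{j\ne k}\frac{(u,\phi_k')}{j-k}\,\phi_j'',\qquad\mu=\phi_1+\sum_kx_k\phi_k'. \tag{4.4}$$

By Hilbert's inequality, $\|B\|\le1+\pi$. Also $B^*\phi_k'=\phi_k'$, so the requirements on $B$ and $\mu$ hold. From (4.1),
$$-(A\bar y(T),\phi_j'')=\sum_{k\ne j}\frac{x_k}{j-k}\cdot\frac{\lambda_j''\,\big(1-e^{-(\lambda_j''+\lambda_k')T}\big)}{\lambda_j''+\lambda_k'}.$$
The second factor differs from $1_{\{k<j\}}$ by at most $c2^{-|j-k|}$. So, up to a sequence of bounded $l^2$ norm, the sum equals $\sum_{k<j}x_k/(j-k)$, which is at least $x_j\log j$.

Let $N(h)$ be the largest integer $N$ with $\Lambda2^{N+1}\le h^{-1/4}$. Then $\log N(h)/\ell(h)\to1$ as $h\to0$, and

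$$|AQ_{h^{1/8}}\,\bar y(T)|\ge w(h)-c,\qquad w(h):=\Big(\sum_{j\le N(h)}x_j^2\log^2j\Big)^{1/2}\le\log N(h). \tag{4.5}$$

To define $C$, put $\sigma_0=\min(\lambda_2^{-1/2},e^{-e})$. Let $\varepsilon:\,]0,\sigma_0]\to\,]0,1]$ be nondecreasing, with $\varepsilon(\sigma)/\sigma$ nonincreasing. Set
$$g_\sigma(y)=|Q_\sigma^\perp y|-c_0\sigma^2-\varepsilon(\sigma)(y,\phi_2),$$

$$G(y)=(y,\mu)+\max\Big(0,\sup_{\sigma\le\sigma_0}g_\sigma(y)\Big),\qquad C=\{G\le b\}. \tag{4.6}$$

The function $G$ is convex, has Lipschitz constant at most 4, and vanishes at 0. Since $|Q_\sigma^\perp\bar y(t)|\le\sigma^2\|B\bar u\|_\infty\le c_0\sigma^2$, we have $G(\bar y(t))=(\bar y(t),\mu)$. By (4.2), the data (4.4) and (4.6) define a model problem.

**Proposition 4.3** *There are positive constants $\eta,w_0,h_0,c$, independent of $(x_k)$ and $\varepsilon(\cdot)$, such that the problem (4.4), (4.6) satisfies $\mathrm{err}\ge c\,\varepsilon(h)$ whenever*
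$$h\le h_0,\qquad w(h)\ge w_0,\qquad h\le\varepsilon(h)\le h\sqrt{w(h)},\qquad s\le\eta\,\varepsilon(h)^2.$$

**Proof** Write $\varepsilon=\varepsilon(h)$. The constants $\eta$ and $1/w_0$ are chosen small first, and $h_0$ afterwards.

The derivative of $(\bar u,\phi_1)$ is bounded away from zero, while $\bar u_{h,\tau}$ is a step function. So $\mathrm{err}\ge c\tau$, and we may assume $\tau\le\eta\varepsilon$ and $\mathrm{err}\le\eta\varepsilon$.

Let $k$ be active, and let $z$ be the projection of $y^k$ onto $C$. Then $|z-y^k|\le s$ and $G(z)=b$. By (4.3),

$$|y^k-\bar y(t_k)|+|z-\bar y(t_k)|\le c\eta\varepsilon,\qquad\text{and hence}\quad|(z,\phi_2)|\le c\eta\varepsilon. \tag{4.7}$$

Together with (4.2), this gives $T-t_k\le c\varepsilon\le T/2$. As $\|\bar y'\|\le c_0$, we get $|y^k-\bar y(T)|\le c\varepsilon^{1/2}\le ch^{1/4}$. The operator $AQ_{h^{1/8}}$ has norm at most $h^{-1/4}$, so (4.5) gives
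$$|AQ_{h/\vartheta}\,y^k|\ge|AQ_{h^{1/8}}\,y^k|\ge w(h)-c\ge w(h)/2.$$
By Proposition 4.2, $a:=|Q_{h/\vartheta}^\perp y^k|\ge ch^2w(h)$.

For $\sigma\le h/\vartheta$ we have $\varepsilon(\sigma)\le\varepsilon/\vartheta$. Hence, by (4.7),
$$\big|\,g_\sigma(z)-|Q_\sigma^\perp y^k|\,\big|\le s+ch^2+c\eta\varepsilon^2\le c\,(\eta+1/w_0)\,h^2w(h)\le a/8.$$
Thus $g_{h/\vartheta}(z)\ge7a/8$, while the second part of Proposition 4.2 gives $g_\sigma(z)\le5a/8$ for $\sigma\le\vartheta h$. The $g_\sigma$ are uniformly Lipschitz, so in a neighbourhood of $z$,
$$G(y)=(y,\mu)+\sup_{\vartheta h\le\sigma\le\sigma_0}g_\sigma(y).$$

For these $\sigma$ we have $\varepsilon(\sigma)\ge\vartheta\varepsilon$ and $Q_\sigma^\perp\phi_2=0$. Therefore $G(z+\lambda\phi_2)\le b-\lambda\vartheta\varepsilon$ for small $\lambda>0$, and $C$ contains the ball $S_H(z+\lambda\phi_2,\lambda\vartheta\varepsilon/4)$. A unit outer normal $n$ of $C_s$ at $y^k$ is also an outer normal of $C$ at $z$, and so $(n,\phi_2)\le-\vartheta\varepsilon/4$. Proposition 4.1 now applies, with $\vartheta\varepsilon/4$ in place of $\varepsilon$. □

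The other two terms in (1.6) come from simpler examples.

**Proposition 4.4** *a) For each small $\tau$ there is a model problem with $\mathrm{err}\ge c\tau^{1/2}$.*

*b) There is $\eta'>0$ such that, for small $s$ and $\tau+h^2\le\eta's$, there is a model problem with $\mathrm{err}\ge cs^{1/2}$.*

**Proof** a) Take $B=I$, $C=\{(y,\mu)\le b\}$ and $\mu=\phi_1+\phi_i$, where $1\le\tau\lambda_i\le2$. Then $(\bar u,\phi_i)=-e^{-\lambda_i(T-t)}$ has distance at least $c\tau^{1/2}$ from the constants in $L^2(T-\tau,T)$.

b) Let $B$ be the orthogonal projection onto the span of $\phi_1,\phi_2$, and put
$$\mu=\phi_1+\phi_3,\qquad\mu'=\phi_1-\sqrt s\,\phi_2,\qquad C=\{(y,\mu)\le b,\ (y,\mu')\le b\}.$$
Since $\bar y(t)$ is a multiple of $\phi_1$, this is a model problem. We may assume $\mathrm{err}\le\eta'\sqrt s$. By (3.7) and (2.6),
$$\|(L-L_{h,\tau})B\bar u_{h,\tau}\|_\infty\le c(\tau+h^2+\mathrm{err}^2)\le c\eta's.$$
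The function $LB\bar u_{h,\tau}$ is orthogonal to $\phi_3$, and its component along $\phi_2$ is at most $c\cdot\mathrm{err}$. Hence $(y^k,\mu-\mu')\le c\eta's$.

Let $k$ be active, and let $z$ be the projection of $y^k$ onto $C$. By (4.2) and (4.3), $t_k\ge T/2$. The only unit outer normal of $C_s$ at $y^k$ is $n=(y^k-z)/s$. We have $sn=\alpha\mu+\alpha'\mu'$ with $\alpha,\alpha'\ge0$ and $s/\sqrt2\le\alpha+\alpha'\le s$.

If $\alpha>0$, then $(z,\mu)=b\ge(z,\mu')$, so
$$\alpha-s\alpha'=(sn,\mu-\mu')\le(y^k,\mu-\mu')\le c\eta's.$$
For small $\eta'$ and $s$ we obtain, in every case, $\alpha\le s/5$ and therefore $\alpha'\ge s/2$. Thus $(n,\phi_2)\le-\sqrt s/2$, and Proposition 4.1 applies. □

**Theorem 4.5** *Let $M\ge M_0$ and $R_h^U=I$. There are $c_*,c^*,\delta>0$, depending only on $\Omega$, $T$, $M$ and the mesh family, such that for $h,\tau\le\delta$ and $0\le s\le\delta$,*
$$c_*\big(\tau+s+h^2\ell(h)\big)\le\sup_{\mathcal P(M)}\|\bar u-\bar u_{h,\tau}\|^2\le c^*\big(\tau+s+h^2\ell(h)\big).$$

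**Proof** The upper bound is Theorem 3.5 a). By Proposition 4.4 a), the supremum is always at least $c\tau$.

Suppose first that $s\le\eta h^2\ell(h)/2$. Take $x_k=N(h)^{-1/2}$ for $k\le N(h)$, and $x_k=0$ otherwise. Then $w(h)\ge\ell(h)/2$ for small $h$. Proposition 4.3, with $\varepsilon(\sigma)=\min(1,\sigma\sqrt{w(h)})$, shows that the supremum is at least $ch^2\ell(h)$. This settles the first case.

Now let $s>\eta h^2\ell(h)/2$. It suffices to show that the supremum is at least $cs$. For small $h$ we have $h^2\le\eta's/2$. If also $\tau\le\eta's/2$, we use Proposition 4.4 b). Otherwise the bound $c\tau$ is enough. □

## 5 Example

The set (4.6) contains one constraint for each length scale and does not refer to a mesh. A single problem can therefore exhibit the loss on all fine meshes.

**Theorem 5.1** *For every $\theta\in\,]0,1/2[$ there is a problem in $\mathcal P(M_0)$ with the following property. For each quasi-uniform mesh family there are $c,\delta>0$ such that*
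$$\|\bar u-\bar u_{h,\tau}\|\ge c\,h\,\big(\log\log(1/h)\big)^\theta\qquad\text{for all }h,\tau\le\delta,\quad0\le s\le h^2.$$
*The problem has time-independent data, a quadratic cost and no control constraints.*

**Proof** In (4.4) and (4.6) take
$$x_k=c_\theta\,k^{-1/2}\big(\log(k+1)\big)^{\theta-1},\qquad\varepsilon(\sigma)=\sigma\,\ell(\sigma)^\theta.$$
The sequence $(x_k)$ is decreasing, and it is square summable because $\theta<1/2$. We choose $c_\theta$ so that $\sum x_k^2=1$. The function $\varepsilon$ has the required properties on $]0,\sigma_0]$, and $\varepsilon(\sigma)\ge\sigma$.

By the definition in (4.5), $w(h)$ is of order $\ell(h)^{1/2+\theta}$. Since $1/2+\theta>2\theta$, for small $h$ we have
$$w(h)\ge\max(w_0,\ell(h)^{2\theta}),\qquad s\le h^2\le\eta\,\varepsilon(h)^2.$$
Proposition 4.3 gives the assertion. □

**Remark** In this example $\bar u$ is continuous with values in $H$, and the state constraint is active only at $t=T$. Nevertheless $\bar y(T)\notin H^2(\Omega)$, by (4.5). This slight loss of regularity is the source of the iterated logarithm. Under the assumptions of Theorem 3.5 b), the state is bounded in $H^2(\Omega)$ and the factor is absent.
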